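# Parameterised Macros over an Associative-Commutative Connective: A Complexity Dichotomy for Equality and Minimal Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study acyclic macros that take parameters and may copy them. The underlying language has ordered, unordered and mixed constructors, and one associative-commutative connective with a unit, such as conjunction in OWL. For every non-trivial set of laws for this connective, we determine the complexity of deciding whether two expansions are equal, once two or more parameters are allowed. The problem is PSPACE-complete if the laws are cancellative, and EXPTIME-complete otherwise. In the second case, which includes idempotent conjunction, it is PSPACE-complete for one parameter. For non-cancellative laws and two parameters, it follows that no polynomial-time algorithm finds macro definitions equivalent to given ones whose encoding is within a factor $N^{1-\varepsilon}$ of minimal, where $N$ is the input size. This needs no complexity-theoretic assumption.

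## 1 Introduction

Refactoring should make a formal text smaller without changing what it says. A tool that refactors macro definitions therefore has to recognise when two definitions have the same expansion.

Kindermann et al. (2024) propose to judge each feature of a macro mechanism by its effect on problems of this kind. For nested macros without parameters, they compute in polynomial time a size-minimal encoding whose definitions are equivalent to given ones. They leave parameterised macros open. Parameters are the basis of ontology template languages (Skjæveland et al. 2018).

Consider the macro $\mathit{add}(x,y)\mapsto x\sqcap\exists r.y$. If nested conjunctions are flattened and repeated conjuncts are dropped, then $\mathit{add}(C,D)$ equals $C$ exactly when $\exists r.D$ is already a conjunct of $C$. So a conjunction can serve as a table, and a macro can look up entries in it. If repeated conjuncts are counted, this look-up is not available.

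In this paper, we show that this difference determines the complexity of comparing expansions. We consider one connective that is associative and commutative, has a unit, and may satisfy any further laws that do not identify all terms. Table 1 gives the results. They concern equality modulo these laws, and not full logical equivalence.

| Laws of the connective | No parameters | One parameter | Two or more |
|---|---|---|---|
| Cancellative (multiset union, exclusive or) | in P | in PSPACE | PSPACE-complete |
| Not cancellative (conjunction, set union) | in P | PSPACE-complete | EXPTIME-complete |

*Table 1: Equality of expansions of acyclic macros that may copy their parameters.*

Expansions can be doubly exponential in size, and can have exponentially many distinct subterms. Our polynomial-space algorithms never store a classification of these subterms. They show that, to compare the contents of two macro calls, polynomially many equalities about the rest of the expansion suffice.

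## 2 Preliminaries

**Definition 2.1 (Alphabet, Terms).** An *alphabet* consists of finitely many *constructors*, a binary *connective* $+$, and a constant $0$. A constructor takes a fixed number of ordered arguments, possibly followed by any number of unordered ones. For each constructor, the unordered arguments are read either as a multiset or as a set. The *size* of a term is its number of nodes.

This covers the ordered, unordered and mixed symbols of Kindermann et al. (2024).

Two argument lists of a constructor *match under* a relation $R$ if their ordered arguments are $R$-related position by position, and their unordered arguments correspond. For multisets, this means that some bijection pairs $R$-related arguments. For sets, it means that every argument on either side has an $R$-related partner on the other.

**Definition 2.2 (Laws, Equality).** A *set of laws* is a set of equations over $+$ and $0$ that includes associativity, commutativity and $x+0=x$. *Equality*, written $\approx$, is the least congruence on terms that satisfies the laws and identifies applications of a constructor whose argument lists match under $\approx$.

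An equation $\sum m_ix_i=\sum n_ix_i$ is equivalent to the equations $m_ix=n_ix$, as one sees by setting all variables but one to $0$. The pairs $(m,n)$ for which $mx=nx$ is derivable form a congruence on $\mathbb N$. So the laws are determined by the quotient $K$ of $\mathbb N$ by this congruence. Either $K=\mathbb N$, or

$$K=\mathbb N/(a=a+b)\qquad\text{for some } a\ge0,\ b\ge1 .$$

We always assume that $K$ is *non-trivial*, that is, $1\neq0$ in $K$. We call the laws *cancellative* if addition in $K$ is cancellative. This holds exactly when $K=\mathbb N$ or $K=\mathbb Z_b$, the latter being the case $a=0$.

Every term is a sum of constructor-rooted terms, its *summands*. We use the standard normal form description of equality:

- Two terms are equal iff, for each equality class, their numbers of summands in that class agree in $K$.
- Two constructor-rooted terms are equal iff they have the same root and their argument lists match under $\approx$.

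### 2.1 Web Ontology Language

Structural equivalence in OWL reads the arguments of an intersection as a set, but does not flatten nested intersections. Under this reading, intersection is a constructor. If intersections are also flattened, then $\sqcap$ is a connective with unit $\top$ and the law $x+x=x$. This is the non-cancellative case $a=b=1$.

## 3 Macros and Encodings

### 3.1 Parameterised Macros

**Definition 3.1 (Macro Definitions, Expansion).** A *set of macro definitions* $\mathcal M$ contains one definition $m(x_1,\dots,x_k)\mapsto t$ for each of its macro symbols $m$. The *body* $t$ is a term over the alphabet, the macro symbols and $x_1,\dots,x_k$. A parameter may occur any number of times. We require that no macro uses itself, directly or indirectly. The *expansion* $\mathcal M^*(s)$ is obtained from $s$ by applying the definitions exhaustively. The size of a definition is $1+k+\mathit{size}(t)$.

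**Definition 3.2 (Encoding, Equivalence).** An *encoding* of a finite set $\mathcal L$ of terms is a pair $(\mathcal L',\mathcal M)$ such that the expansions of the terms in $\mathcal L'$ are, up to $\approx$, the terms in $\mathcal L$. Its size is the total size of its terms and definitions.

Two sets $\mathcal M_1,\mathcal M_2$ are *equivalent* if there is an arity-preserving bijection $m\mapsto m'$ between their macro symbols with $\mathcal M_1^*(m(\bar x))\approx\mathcal M_2^*(m'(\bar x))$. Here the parameters $\bar x$ are treated as new constants.

**Example 1.** Let $\mathit{add}(x,y)\mapsto x+f(y)$ and $\mathit{twice}(x,y)\mapsto\mathit{add}(\mathit{add}(x,y),y)$. For $K=\mathbb N$, the two expansions differ. Under the law $x+x=x$, they are equal. For $K=\mathbb Z_2$, the expansion of $\mathit{twice}(x,y)$ equals $x$.

### 3.2 Computational Problems

We fix $K$ and a bound $k\in\mathbb N\cup\{\infty\}$ on the number of parameters per macro. The constructors are part of the input.

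**Problem 1 (Equality of Expansions).** Given $\mathcal M$ and two terms $s,t$ without variables, decide whether $\mathcal M^*(s)\approx\mathcal M^*(t)$.

The next problem is Problem 2 of Kindermann et al. (2024), with parameters added. We do not assume that distinct macros have distinct expansions, since checking this is an instance of Problem 1.

**Problem 2 (Size-Minimal Encoding with Equivalent Definitions).** Given $\mathcal L$ and $\mathcal M$ of total size $N$, find a smallest encoding of $\mathcal L$ whose definitions are equivalent to $\mathcal M$.

**Theorem 3.1 (Dichotomy).** *Let $K$ be non-trivial.*

1. *If $K$ is cancellative, Problem 1 is in PSPACE for every $k$, and is PSPACE-complete for $2\le k\le\infty$.*
2. *If $K$ is not cancellative, Problem 1 is PSPACE-complete for $k=1$, and is EXPTIME-complete for $2\le k\le\infty$.*

**Theorem 3.2 (Minimal Rewriting).** *Let $K$ be non-trivial, $2\le k\le\infty$ and $0<\varepsilon<1/2$. Consider the task of distinguishing instances of Problem 2 with optimum at most $N^\varepsilon$ from those with optimum at least $N^{1-\varepsilon}$.*

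1. *If $K$ is cancellative, this task is PSPACE-hard, and Problem 2 is solvable in polynomial space.*
2. *If $K$ is not cancellative, this task is EXPTIME-hard, and Problem 2 is solvable in exponential time.*

All lower bounds hold over a fixed alphabet. Since P $\ne$ EXPTIME, the second part of Theorem 3.2 unconditionally excludes polynomial-time approximation within $N^{1-\varepsilon}$, for every $\varepsilon>0$.

## 4 Properties of Expansions

Fix an instance $(\mathcal M,s,t)$ of Problem 1 of size $n$. We represent its expansions by a graph in which arguments are shared.

**Definition 4.1 (Calls, Expansion Graph).** The empty sequence is a *call*, and its body consists of $s$ and $t$. If $\alpha$ is a call and $p$ is a position in its body labelled with a macro $m$, then $\alpha p$ is a call, whose body is that of $m$. We say that $\alpha p$ is a *child* of $\alpha$. The *level* of a call is its length.

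The vertex set $V$ consists of all pairs $(\alpha,p)$ with $p$ a position in the body of $\alpha$. The successors of $(\alpha,p)$ depend on the label of $p$:

- For a constructor, $+$ or $0$, they are the vertices $(\alpha,p')$ with $p'$ a child position of $p$.
- For a macro, the only successor is the root of the body of $\alpha p$.
- For a parameter $x_i$, write $\alpha=\beta q$. The only successor is $(\beta,q')$, where $q'$ is the $i$-th child position of $q$. We call it an *argument* of $\alpha$.

Vertices labelled with constructors are *atoms*. All others are *sum vertices*.

The graph is acyclic: if arguments are evaluated before calls, every vertex is evaluated after its successors. A call is determined by its set of positions, so $|V|\le n2^n$. Vertices have names of polynomial length.

Each vertex denotes a term, and a sum vertex denotes the sum of its successors. We write $u\approx v$ if $u$ and $v$ denote equal terms, and $E_*$ for the restriction of $\approx$ to atoms. Problem 1 asks whether the roots of $s$ and $t$ are related by $\approx$.

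**Definition 4.2 (Vectors, Depth).** Each vertex $v$ has a vector $[v]$ over $K$, indexed by the atoms. An atom has its own unit vector, and a sum vertex has the sum of the vectors of its successors.

The *weight* of a vector on a set of atoms is the sum of its entries there. For an equivalence $E$ on atoms, we write $u\equiv_Ev$ if $[u]$ and $[v]$ have the same weight on every $E$-class.

The *depth* of a vertex is the largest number of atoms on a path starting at it.

Depths can be computed in polynomial space by recursive squaring of matrices indexed by $V$, as in Savitch (1970). The same holds for the entries of $[v]$ if $K$ is a fixed finite quotient, or if $K=\mathbb Z_b$ and $b$ has polynomially many bits.

If $K$ is not cancellative, no positive integer is $0$ in $K$. Summands then never disappear, so equal vertices have equal depth. In this case we count the depth of an atom as part of its label.

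Let $E_0$ relate atoms with the same label. For a relation $R$ on $V$, let $\mathit{step}(R)$ consist of the pairs in $E_0$ whose successor lists match under $R$. Put $E_{i+1}=\mathit{step}(\equiv_{E_i})$.

**Lemma 4.1.** *The relation $\approx$ is $\equiv_{E_*}$, and $E_*=\mathit{step}(\approx)$. The $E_i$ form a decreasing chain of equivalences with intersection $E_*$. Moreover, $\approx$ is computable in time polynomial in $|V|$.*

*Proof.* The first sentence restates the normal form description. Both $\mathit{step}$ and $E\mapsto{\equiv_E}$ are monotone and preserve equivalences. Hence $E_*\subseteq E_{i+1}\subseteq E_i$.

The successors of an atom of depth at most $i+1$ have vectors supported on atoms of depth at most $i$. By induction, $E_i$ agrees with $E_*$ on atoms of depth at most $i$. So $E_{|V|}=E_*$. All weights are at most $2^{|V|}$, which gives the time bound. ∎

Thus Problem 1 is always in EXPTIME. Without parameters, one copy of each body suffices, and the same computation takes polynomial time.

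**Definition 4.3 (Pieces, Regions).** The *piece* $X_\alpha$ consists of all vertices $(\beta,p)$ such that $\alpha$ is a prefix of $\beta$. A *region* is a union $X_\alpha\cup X_\beta$ for two calls of the same level, possibly equal. Its *subregions* are the regions formed by two children of $\alpha$ or $\beta$, possibly equal. For $Z\subseteq V$, let $Z^+$ consist of $Z$ and all successors of its vertices.

An edge can leave $X_\alpha$ only for an argument of $\alpha$. So for a region $U$, with $Z$ the union of its subregions,

$$|U^+\setminus U|\le2n\qquad\text{and}\qquad|U^+\setminus Z|\le4n .$$

There are at most $4n^2$ subregions, and any two vertices of $Z$ lie in a common one.

## 5 Algorithms for Equality

### 5.1 A Polynomial Space Recursion

Both algorithms use the same recursion. They differ in how they draw conclusions from hypotheses.

**Definition 5.1 (Inference Relation).** An *inference relation of width $w$* is a relation $H,A\vdash(u,v)$, where $H$ is a set of vertex pairs and $A$ is a set of atom pairs. It must be monotone in $H$ and $A$, and satisfy the following.

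- **Soundness.** Let $E$ be an equivalence with $E_*\subseteq E\subseteq E_0$. If $H\subseteq{\equiv_E}$, $A\subseteq E$ and $H,A\vdash(u,v)$, then $u\equiv_Ev$.
- **Small bases.** Let $Z$ be a union of pieces of the same level, and let $Y\supseteq Z^+$ with $|Y\setminus Z|\le4n$. Then there is $H\subseteq{\approx}\cap Y^2$ with $|H|\le w\,|Y\setminus Z|$ such that $H,E_*\cap Z^2\vdash(u,v)$ for all $u\approx v$ in $Y$.
- **Efficiency.** Given $H$ as a list and a subroutine for membership in $A$, the relation is decidable in space polynomial in $n$ and $|H|$.

**Lemma 5.1.** *Given an inference relation whose width is polynomial in $n$, the relation $E_*$ is decidable in polynomial space.*

*Proof.* For a region $U$ and a set $H$ of vertex pairs, we define a set $D(U,H)$ of atom pairs by recursion on subregions. A *guess* is a set $G$ of at most $12wn^3$ vertex pairs. Put

$$A_G=\bigcup_{U'\text{ subregion of }U}D(U',G),\qquad R_G=\{(u,v)\mid G,A_G\vdash(u,v)\}.$$

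The guess is *accepted* if $H,\mathit{step}(R_G)\vdash(u,v)$ for every $(u,v)\in G$. Let $D(U,H)$ be the union of $\mathit{step}(R_G)$ over all accepted guesses.

A guess is used in its own verification. The first claim shows that this is harmless, because each use passes through $\mathit{step}$.

*Claim 1. If $H\subseteq{\equiv_{E_i}}$, then $D(U,H)\subseteq E_i$.*

Assume the claim for all subregions and all indices, and let $G$ be accepted. We show $\mathit{step}(R_G)\subseteq E_j$ for $j=0,\dots,i$. This is clear for $j=0$.

Suppose it holds for some $j<i$. Since $H\subseteq{\equiv_{E_j}}$, acceptance and soundness give $G\subseteq{\equiv_{E_j}}$. The claim for subregions gives $A_G\subseteq E_j$. Soundness then gives $R_G\subseteq{\equiv_{E_j}}$, and hence $\mathit{step}(R_G)\subseteq E_{j+1}$.

For the second claim, say that $H$ *supports* $U$ if $H,E_*\cap U^2\vdash(u,v)$ for all $u\approx v$ in $U^+$.

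*Claim 2. If $H$ supports $U$, then $E_*\cap U^2\subseteq D(U,H)$.*

Assume the claim for all subregions, and let $Z$ be their union. Apply the small bases property to $Z$ and $U^+$, and also to $U'$ and $U'^+$ for each subregion $U'$. Let $G$ be the union of the resulting sets. Then $G\subseteq{\approx}\cap(U^+)^2$ and $|G|\le w(4n+8n^3)$, so $G$ is a guess.

By monotonicity, $G$ supports every subregion. Any two atoms of $Z$ lie in a common subregion, so $A_G\supseteq E_*\cap Z^2$. By the choice of $G$, the relation $R_G$ then contains all pairs $u\approx v$ in $U^+$. Hence $\mathit{step}(R_G)\supseteq E_*\cap U^2$. Since $H$ supports $U$, the guess is accepted. This proves Claim 2.

The set $V$ is a region. The empty set supports it, by the small bases property with $Z=Y=V$. The two claims and Lemma 4.1 give $D(V,\emptyset)=E_*$.

To decide membership in $D(U,H)$, go through all guesses in turn. Never store $A_G$, $R_G$ or $\mathit{step}(R_G)$, and recompute membership in them whenever it is needed. Atoms have at most $n$ successors, so matching takes polynomial space. The recursion has at most $n+1$ levels, and each uses polynomial space. ∎

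The proof also applies to any set of vertices that is closed under successors, with pieces restricted to that set.

### 5.2 Polynomial Space Algorithm for Cancellative Laws

**Theorem 5.1.** *If $K$ is cancellative, Problem 1 is in PSPACE, for any number of parameters.*

*Proof.* First let $K=\mathbb Z_b$, where $b$ may have polynomially many bits. Define $H,A\vdash(u,v)$ to mean that there are coefficients $\lambda_{pq}\in\mathbb Z_b$ such that

$$[u]-[v]-\sum_{(p,q)\in H}\lambda_{pq}\bigl([p]-[q]\bigr)\tag{1}$$

has weight zero on every class of the equivalence generated by $A$.

Monotonicity and soundness are immediate. For efficiency, go through all coefficient tuples, and find the classes by Savitch's reachability algorithm.

For small bases, put $B=Y\setminus Z$. Given $y\in Y$, expand sum vertices of $Z$ until only atoms of $Z$ and vertices of $B$ remain. This gives

$$[y]=\iota(y)+\sum_{c\in B}\kappa_c(y)\,[c],$$

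where $\iota(y)$ is supported on $Z$ and $\kappa(y)\in\mathbb Z_b^B$.

Consider the subgroup of $\mathbb Z_b^B$ generated by all $\kappa(p)-\kappa(q)$ with $p\approx q$ in $Y$. Choose a set $H$ of such pairs greedily until their differences generate it. Each choice at least doubles the subgroup generated so far, so $|H|\le|B|\log_2b$.

Let $u\approx v$ in $Y$. Choose the $\lambda_{pq}$ so that the $\kappa$-parts in (1) cancel. Then (1) is supported on $Z$. It has weight zero on every $E_*$-class, because all pairs involved are equal. So it has weight zero on every class of the equivalence generated by $E_*\cap Z^2$, as required.

Lemma 5.1 now decides $E_*$, and hence $\approx$, in polynomial space.

Next let $K=\mathbb N$. Equality over $\mathbb N$ implies equality over every $\mathbb Z_b$. For the converse, consider the differences between the weights of two vertices on an $E_*$-class. There are at most $|V|^3$ of these, and each non-zero one has at most $|V|$ prime divisors. So one of the first $|V|^4+1$ primes divides no non-zero difference.

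For this prime $b$, induction on depth shows that equality over $\mathbb N$ and over $\mathbb Z_b$ coincide on $V$. It therefore suffices to run the algorithm above for all $b$ with $2\le b\le(|V|^4+1)^2$, and to accept if every run accepts. ∎

### 5.3 Polynomial Space Algorithm for One Parameter

The preceding argument fails for idempotent laws. For a single vertex $c$ outside $Z$, the equalities $c+u\approx c$, with $u$ ranging over the atoms of $Z$, can all be independent. With one parameter, depth rules this out: an atom built from $c$ is deeper than every summand of $c$.

**Theorem 5.2.** *If $K$ is not cancellative, Problem 1 is in PSPACE for $k=1$.*

*Proof.* Working upwards through the definitions, delete each unused parameter and the corresponding arguments. Afterwards, if a subterm of the body of a call contains the parameter, its vertex has a path to the argument of that call.

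Call a vertex *ground* if its subterm contains no parameter. Such a subterm denotes the same term in every call, so ground vertices have at most $n$ different depths. Call these depths, and $0$, the *thresholds*.

We proceed in phases. Let $\theta$ be a threshold, and let $\theta'$ be the next one, or $\infty$ if there is none. Assume that we have a subroutine for the restriction $A_0$ of $E_*$ to atoms of depth at most $\theta$.

We show how to decide $E_*$ below depth $\theta'$ with polynomial extra space. One application of $\mathit{step}$ then covers depth $\theta'$. There are at most $n+1$ phases, so this proves the theorem. From now on, restrict the graph to vertices of depth less than $\theta'$.

*Inference.* For a set $I$ of depths, let $[v]_I$ be the restriction of $[v]$ to atoms with depth in $I$. For each depth $d$, form an undirected graph on the vertices. It joins $p$ and $q$ if $(p,q)\in H$, or if $[p]_{\{d\}}$ and $[q]_{\{d\}}$ have equal weights on all classes of the equivalence generated by $A\cup A_0$.

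Define $H,A\vdash(u,v)$ to mean that $u$ and $v$ are connected in each of these graphs. This relation is monotone, and it is efficient by Savitch's algorithm. It is sound because every class of an equivalence $E\subseteq E_0$ lies within one depth. It remains to find small bases.

*Claim.* Let $y$ lie in a piece $X_\alpha$ with argument $c$. Suppose that $y$ reaches $c$ through sum vertices, and also reaches an atom $u$ through sum vertices within $X_\alpha$. Then the depth of $u$ is at most $\theta$, or is greater than the depth of $c$.

If $u$ has a path to $c$, the second alternative holds. Otherwise the path from $y$ to $u$ contains an edge from a vertex $p$ that reaches $c$ to a vertex $q$ that does not. So $p$ has two successors, and is labelled $+$ in some call $\beta$ extending $\alpha$.

The path from $p$ to $c$ leaves $X_\beta$ through the argument of $\beta$. If the subterm of $q$ contained the parameter, $q$ would reach this argument, and hence $c$. So $q$ is ground. Its depth is a threshold below $\theta'$, and is thus at most $\theta$. The same bound holds for $u$, which proves the claim.

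*Small bases.* Let $Z$ and $Y$ be given, and put $B=Y\setminus Z$. At depths $d\le\theta$, equal vertices are already joined because of $A_0$.

Divide the depths above $\theta$ into at most $|B|+1$ intervals, by cutting just after the depth of each vertex of $B$. Fix one interval $I$. For every $y\in Y$, the vector $[y]_I$ is either supported on $Z$, or equals $\kappa\,[c]_I$ for some $\kappa\in K$ and $c\in B$. This is trivial for $y\in B$. For $y\in Z$, it follows from the claim, since $I$ lies entirely above, or entirely at or below, the depth of the relevant argument $c$.

In the first case, the *type* of $y$ is the list of weights of $[y]_I$ on the $E_*$-classes, and we call it *inner*. Otherwise the type of $y$ is the vector $[y]_I$ itself, and we call it *outer*. There are at most $|K||B|$ outer types. With $A=E_*\cap Z^2$, vertices of the same type are joined at every depth in $I$.

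Link the types of $y$ and $y'$ whenever $y\approx y'$. All types in a connected component have the same weights, so at most one of them is inner. A spanning forest therefore has at most $|K||B|$ edges. Put one pair $y\approx y'$ into $H$ for each of its edges. Then all equal vertices of $Y$ are connected at every depth in $I$.

Doing this for each interval gives $|H|\le(4n+1)|K||B|$. Lemma 5.1 completes the phase. ∎

## 6 Lower Bounds

### 6.1 Exponential Time for Non-Cancellative Laws

Let $K=\mathbb N/(a=a+b)$ with $a\ge1$, and let $f$ be a unary constructor. Write $\{x\}$ for the macro whose body is the sum of $ab$ copies of $f(x)$. Write $\cup$ for $+$ and $\emptyset$ for $0$.

All positive multiples of $ab$ are equal in $K$, and they differ from $0$. So, by induction on depth, two terms built from $\emptyset$, $\cup$ and $\{\cdot\}$ are equal iff they denote the same hereditarily finite set. We may thus argue about sets.

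**Theorem 6.1.** *If $K$ is not cancellative, Problem 1 is EXPTIME-hard for $k=2$, even with a single unary constructor.*

*Proof.* We use the standard tableau form of an exponential-time Turing machine. It is given by a finite set $\Gamma$ and a local rule $\delta\colon\Gamma^3\to\Gamma$, acting on a cyclic tape of $2^r$ cells. Here $r\ge1$ is polynomial in the input length. Initially, polynomially many cells at the start hold the input and the head, and the others are blank. The input is accepted iff cell $0$ holds a symbol $\mathit{acc}$ after $2^r$ steps.

*Tables.* The *tags* are the symbols $\gamma\in\Gamma$ and the pairs $(e,\gamma)$ with $e\in\{-1,0,1\}$. The *markers* are the tags and the symbols $\beta_{j,d}$, for $0\le j<r$ and $d\in\{0,1\}$. We identify the markers with distinct sets among $\{\emptyset\},\{\{\emptyset\}\},\dots$. In particular, a set with two or more elements is not a marker.

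For a cell $i$, let $\langle i\rangle$ be the set of those $\beta_{j,d}$ for which bit $j$ of $i$ is $d$. A *table* is a set none of whose elements is a marker. A pair $(T,S)$ of tables *records* the tag $\tau$ at cell $i$ if

$$S\cup\langle i\rangle\cup\{\tau\}\in T .$$

*Rounds.* A *rule* has an offset $e\in\{-1,0,1\}$, premise tags $\tau_1,\dots,\tau_m$ and a conclusion tag $\tau$. We use two families of rules:

- offset $e$, premise $\gamma$, and conclusion $(e,\gamma)$;
- offset $0$, premises $(-1,\gamma),(0,\gamma'),(1,\gamma'')$, and conclusion $\delta(\gamma,\gamma',\gamma'')$.

Let $\mathit{next}(T,S)$ be the set whose elements are, for all cells $i$ and all rules, the sets

$$T\cup\langle i\rangle\cup\{\tau\}\cup\bigl\{\,S\cup\langle i+e\rangle\cup\{\tau_l\}\bigm|1\le l\le m\,\bigr\}.\tag{2}$$

Each of these contains at least two markers, so $\mathit{next}(T,S)$ is a table.

The markers in (2) are exactly the elements of $\langle i\rangle\cup\{\tau\}$. Hence (2) equals $T\cup\langle i'\rangle\cup\{\tau'\}$ iff $i=i'$, $\tau=\tau'$, and each set $S\cup\langle i+e\rangle\cup\{\tau_l\}$ is already in $T$.

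In other words, $(\mathit{next}(T,S),T)$ records $\tau$ at $i$ iff some rule with conclusion $\tau$ has all its premises recorded by $(T,S)$ at $i+e$. Call the map $(T,S)\mapsto(\mathit{next}(T,S),T)$ a *round*. If a pair records exactly one configuration, then after two rounds it records exactly the next configuration.

*Macros for one round.* For a rule $\rho$ and a carry $c\in\{-1,0,1\}$, define

$$C_{\rho,r,c}(x,y)\mapsto\bigl\{\,x\cup\{\tau\}\cup\{y\cup\{\tau_1\}\}\cup\dots\cup\{y\cup\{\tau_m\}\}\,\bigr\},$$

$$C_{\rho,j,c}(x,y)\mapsto\bigcup_{d\in\{0,1\}}C_{\rho,j+1,c'}\bigl(x\cup\{\beta_{j,d}\},\ y\cup\{\beta_{j,d'}\}\bigr)\qquad(j<r).$$

Here $d'\in\{0,1\}$ and $c'$ are determined by $d+c=d'+2c'$. Starting from $j=0$ and $c=e$, these macros run through all cells $i$. They add $\langle i\rangle$ to the first argument and $\langle i+e\rangle$ to the second. So $\mathit{next}(x,y)$ is the union of the terms $C_{\rho,0,e}(x,y)$, over all rules $\rho$ with their offsets $e$.

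*Macros for many rounds.* Define

$$F_0(x,y)\mapsto\mathit{next}(x,y),\qquad F_{j+1}(x,y)\mapsto F_j\bigl(F_j(x,y),G_j(x,y)\bigr),$$

$$G_0(x,y)\mapsto x\cup\emptyset,\qquad G_{j+1}(x,y)\mapsto G_j\bigl(F_j(x,y),G_j(x,y)\bigr).$$

By induction, the pair $(F_j,G_j)$ performs $2^j$ rounds.

*The initial table.* Let $T_0$ consist of the sets $\langle i\rangle\cup\{\gamma_i\}$, where $\gamma_i$ is the initial symbol of cell $i$. Then $(T_0,\emptyset)$ records exactly the initial configuration.

The non-blank cells can be listed explicitly. The blank cells form at most $r$ blocks, each given by fixing all but the lowest $j$ bits for some $j$. Such a block is produced by applying $B_j$ to the set of its fixed bit markers, where

$$B_0(x)\mapsto\{x\cup\{\mathit{blank}\}\},\qquad B_{j+1}(x)\mapsto B_j(x\cup\{\beta_{j,0}\})\cup B_j(x\cup\{\beta_{j,1}\}).$$

Finally, put $T=F_{r+1}(T_0,\emptyset)$ and $S=G_{r+1}(T_0,\emptyset)$. The machine accepts iff

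$$T\cup\{S\cup\langle0\rangle\cup\{\mathit{acc}\}\}\approx T .$$

All definitions have at most two parameters and are constructed in polynomial time. ∎

In OWL terms, the construction uses only $\top$, $\sqcap$ and existential restrictions on one property.

### 6.2 Polynomial Space

**Theorem 6.2.** *Problem 1 is PSPACE-hard for $k=2$ and every non-trivial $K$. If $K$ is not cancellative, it is PSPACE-hard for $k=1$.*

*Proof.* Let $\pi$ be an ordered binary constructor. The conjunction of $s_1\approx t_1$ and $s_2\approx t_2$ is expressed by $\pi(s_1,s_2)\approx\pi(t_1,t_2)$. Their disjunction is expressed by

$$\pi(s_1,s_2)+\pi(t_1,t_2)\approx\pi(s_1,t_2)+\pi(t_1,s_2).$$

Indeed, if either equality holds, both sides have the same summands. If neither holds, the four summands are pairwise unequal, and the sides differ because $1\ne0$ in $K$.

We can therefore define predicates on terms acyclically, by equalities and by conjunctions and disjunctions of earlier predicates applied to terms. Each predicate becomes two macros of the same arity, one for each side of its equality. The translation has polynomial size.

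Take a closed quantified Boolean formula in prenex form, with variables $v_1,\dots,v_r$ and a matrix in negation normal form. Represent the two truth values by $0$ and $\pi(0,0)$. Represent a partial assignment by a list, starting from $0$ and extending $x$ by a value $d$ to $\pi(d,x)$.

Each quantifier becomes a unary predicate: the conjunction or disjunction of the next predicate on the two extensions of its argument. Each connective in the matrix also becomes a unary predicate.

For the literal saying that $v_i$ has value $d$, define $L_r(x,y)$ as $x\approx y$. Define $L_{j-1}(x,y)$ as the disjunction of $L_j(x,\pi(d',y))$ over both values $d'$, except that only $d'=d$ is allowed when $j=i$. Then $L_0(x,0)$ holds for a complete assignment $x$ iff it satisfies the literal. This proves the first statement.

If $K$ is not cancellative, represent an assignment instead by a set of markers $\beta_{i,d}$, as in Section 6.1. The literal is then tested by $x\cup\{\beta_{i,d}\}\approx x$, and all predicates are unary. ∎

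Theorem 3.1 follows from Lemma 4.1 and Theorems 5.1, 5.2, 6.1 and 6.2.

### 6.3 Size-Minimal Encodings

*Proof of Theorem 3.2.* The input is itself an encoding of size $N$. For the upper bounds, go through all candidate encodings of size at most $N$, and check each by polynomially many instances of Problem 1.

For the lower bounds, take an instance $(\mathcal M,s,t)$ of Problem 1 of size $n$, which we may assume is large. Put $\ell=\lceil(2/\varepsilon)\log_2n\rceil$. Add new unary constructors $e,h$ and a new ordered binary constructor $g$. Let $t_0=e(t)$ and $t_{j+1}=g(t_j,t_j)$. Set $\mathcal L=\{0\}$, and add the definitions

$$c_0\mapsto e(s),\qquad c_{j+1}\mapsto g(c_j,c_j)\quad(j<\ell),\qquad c\mapsto h(t_\ell),$$

with $t_\ell$ written out in full. The resulting size satisfies $2^\ell\le N=O(n2^\ell)$, and is polynomial in $n$.

If $s$ and $t$ have equal expansions, we may define $c\mapsto h(c_\ell)$ instead. This gives an encoding of size $O(n+\ell)\le N^\varepsilon$.

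Suppose their expansions differ. Take any equivalent set of definitions, renamed to use the same macro symbols. Say that a constructor-rooted term *appears* in a term if it equals a summand whose class has non-zero multiplicity, or appears in an argument of such a summand. Let $T_j$ be the expansion of $t_j$.

We claim the following for every term $u$ that contains neither variables nor $c$: if $T_j$ appears in the expansion of $u$, then $u$ contains at least $2^j$ symbols $e$.

The proof is by induction on $u$. If $T_j$ appears in the expansion of an immediate subterm, we are done. Otherwise the root of $u$ is not $+$, $0$ or a macro of $\mathcal M$, since these build their result from their arguments without $e$ or $g$, up to equality. Nor is it some $c_i$. The only $e$-rooted term appearing in the expansion of $c_i$ is $e(\mathcal M^*(s))\not\approx T_0$, whereas $T_0$ appears wherever $T_j$ does.

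So the root is a constructor, and the expansion of $u$ equals $T_j$. If $j=0$, the root is $e$. If $j>0$, then $u=g(u_1,u_2)$, where both arguments expand to terms equal to $T_{j-1}$. Each contains at least $2^{j-1}$ symbols $e$, which proves the claim.

The new body of $c$ has no variables and, by acyclicity, does not contain $c$. Its size is therefore at least $2^\ell\ge N^{1-\varepsilon}$. Theorem 3.1 completes the proof. ∎

## 7 Related Work

Acyclic parameterised macros are known in data compression as straight-line context-free tree grammars. If parameters may not be copied, equality is decidable in polynomial time. This holds for ordered trees (Busatto, Lohrey, and Maneth 2008), for unordered trees (Lohrey, Maneth, and Peternek 2015), and modulo associativity and commutativity (Gascón et al. 2020).

The closest earlier work is that of Lohrey, Maneth, and Peternek (2015). For grammars that copy, they show that isomorphism and bisimilarity of unordered trees are PSPACE-hard and in EXPTIME. These are the instances of Problem 1 that do not use the connective, so Theorem 5.1 places them in PSPACE. We know of no earlier tight bound for copying macros over an associative connective. Such a connective lets a single argument contribute exponentially many different summands to a term.

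Brenguier, Göller, and Sankur (2012) study bisimilarity and simulation on hierarchically defined graphs. Ganardi, Göller, and Lohrey (2018) show that simulation is P-hard on graphs of bounded path-width. Their result resembles Theorem 6.1 in that a narrow interface does not prevent a long computation. Compression by parameterised abstractions modulo equations is also used in library learning (Cao et al. 2023).

Several of our ingredients are standard. The self-supporting guesses in Lemma 5.1 are a form of bisimulation up to a closure (Hopcroft and Karp 1971; Sangiorgi 1998). Bounding the number of necessary equations by linear dependence is familiar from equivalence tests for automata (Tzeng 1992; Sénizergues 2001). The disjunction in Theorem 6.2 is a version of the forcing gadget used for bisimilarity (Jančar and Srba 2008).

## 8 Conclusions and Outlook

We have classified equality of macro expansions for all non-trivial laws of one associative-commutative connective with a unit, and for every bound of at least two on the number of parameters. For idempotent conjunction, exponential-time hardness arises from three features together: flattening, dropping repeated conjuncts, and a second parameter. Giving up any one of them brings the problem into PSPACE.

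Three cases remain open. For cancellative laws and one parameter, we have no matching lower bound. We also have none for languages with only ordered constructors and no connective, where a polynomial-time algorithm may exist. Finally, our polynomial-space algorithms do not cover several connectives at once, or a connective that is associative but not commutative.
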